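# The Trade-off Frontier of High-dimensional Classification Machines under Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A large margin classifier trained on high-dimensional, imbalanced data errs in two ways: its direction is tilted away from the Bayes direction, and its boundary is displaced from the midpoint of the two classes. The FLAME family, which connects the Support Vector Machine (SVM) with Distance Weighted Discrimination (DWD), exchanges one error for the other. In this paper we determine the best exchange that any loss function can offer, for two spherical Gaussian classes whose dimension exceeds the sample size by a constant factor. The answer is a frontier given by a one-dimensional quadratic program. No ridge-penalized machine passes it. This holds simultaneously for all non-increasing losses, including non-convex, discontinuous and data-dependent ones. Every point of the frontier is attained by a convex loss, built from a soft-thresholded logistic function and having at most one corner. Soft-margin SVM, DWD and every other FLAME machine with fixed tuning lie strictly above the frontier. As a consequence we obtain the smallest worst-class error over all losses, and the exact condition under which some loss beats guessing on both classes.

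## 1 Introduction

A linear classifier assigns to $x\in\mathbb R^d$ the label $\operatorname{sign}(x^T\omega+b)$. The vector $\omega$ determines the direction of the boundary, and the intercept $b$ determines its location. Large margin methods estimate both by applying one loss function to the functional margins $y_i(x_i^T\omega+b)$ of the training data. We ask how well this can be done when the dimension is large and one class is smaller than the other.

### 1.1 Motivation: can a better loss remove the trade-off?

DWD was introduced by Marron, Todd and Ahn (2007) to improve the SVM direction in high dimensions. Its intercept, however, is more sensitive to imbalance (Hall, Marron and Neeman, 2005; Qiao et al., 2010). Qiao and Zhang (2013) joined the two methods by soft-thresholding the DWD loss. In their simulations, moving along the resulting FLAME family generally improved one of the two estimates and harmed the other. This raises three questions.

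1. Is the trade-off a feature of FLAME, or of every loss?
2. What is the best possible trade-off?
3. Which losses achieve it?

Much is known about a fixed convex loss when $d$ and $n$ are proportional; see Mignacco et al. (2020), Huang and Yang (2021), Kini et al. (2021) and Lyu, Zhou and Zhong (2025). Optimal convex losses were found by Bean et al. (2013) for regression, and were studied for classification by Mai and Liao (2019) and Taheri, Pedarsani and Thrampoulidis (2020). Those papers optimize a single criterion and do not treat the conflict between direction and intercept. From Bean et al. we borrow the idea of optimizing a proximal map and then recovering the loss.

For non-convex losses, Vilucchio et al. (2025) and Montanari and Saeed (2026) describe the minimizer under conditions that keep the landscape simple. Outside such conditions, Montanari and Zhou (2026) analyze algorithms and conjecture a formula for the minimum. A formula for the free energy of the related spherical perceptron is given in OpenAI (2026).

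We answer all three questions without any condition on the landscape, and without a formula for the minimum. We show that the part of $\omega$ shared by all nearly optimal solutions obeys the constraints that govern convex losses. The rest of $\omega$ can only add noise. Obtaining stationarity conditions from a cavity computation, without identifying the limit, is in the spirit of Chen and Mourrat (2025).

### 1.2 Outlines

Section 2 defines the machines to be compared. Section 3 constructs the frontier and its loss functions. The asymptotic results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Comparison of Margin Machines

### 2.1 The class of machines

The labels $y_1,\dots,y_n\in\{\pm1\}$ are fixed, and $n_\pm$ are the class sizes. Let $x_i=y_i(\mu+z_i)$, where the $z_i$ are independent $N(0,I_d)$ vectors. The class means are thus $\pm\mu$. Write $s=\|\mu\|$ and $e=\mu/s$.

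**Assumption 1.** The number $s>0$ is fixed, $d/n\to\delta\in(1,\infty)$, and $n_\pm/n\to\pi_\pm$ with $0<\pi_+<\pi_-$. The imbalance factor is $m=\pi_-/\pi_+$.

A *loss* is any non-increasing function $L:\mathbb R\to\mathbb R\cup\{+\infty\}$. Given the sample, let $\mathcal M_n$ be the set of pairs $(\omega,b)$ that, for some loss $L$, globally minimize

$$J(\omega,b)=\frac1n\sum_{i=1}^nL\big(y_i(x_i^T\omega+b)\big)+\frac12\|\omega\|^2 \tag{1}$$

with a finite value. The penalty parameter has been absorbed into $L$.

The set $\mathcal M_n$ contains the penalized forms of SVM, DWD and FLAME under every tuning rule, as well as the hard-margin SVM. It also contains non-convex methods such as $\psi$-learning (Shen et al., 2003). The loss may even be designed after seeing the data and $\mu$.

### 2.2 Measures of direction and location

When $\omega^Te>0$, define

$$c=-\frac{b}{\omega^Te},\qquad q=\frac{\|\omega\|^2}{(\omega^Te)^2}=\sec^2\angle(\omega,\mu).$$

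The boundary crosses the line through the class means at the point $ce$, so $c>0$ means that it is pushed towards the minority class. The Bayes rule for equally weighted classes has $(c,q)=(0,1)$. With $\Phi$ the standard normal distribution function, the two class errors are

$$\mathrm{Err}_\pm=\Phi\big(-(s\mp c)/\sqrt q\big). \tag{2}$$

A useful benchmark is the difference of the two sample means, for which $q$ converges to

$$q_{\rm MD}=1+\frac{\delta}{4\pi_+\pi_-s^2}.$$

## 3 Frontier Family

### 3.1 The frontier

Let $Y=\pm1$ with probabilities $\pi_\pm$, let $Z\sim N(0,1)$ be independent of $Y$, and put $T=Yc+\sqrt q\,Z$. Let $\mathcal H$ be the set of functions $h:\mathbb R\to[0,\infty)$ for which $h(t)-t$ is non-increasing. For $c\ge0$ and $q\ge1$, define

$$V(c,q)=\inf\big\{\mathbb E\,h(T)^2:\ h\in\mathcal H,\ \ \mathbb E\,h(T)=\delta/s,\ \ \mathbb E\,Yh(T)=0\big\}, \tag{3}$$

$$q_*(c)=\inf\{q\ge1:\ V(c,q)\le\delta(q-1)\}, \tag{4}$$

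with $\inf\emptyset=\infty$. We call $q_*$ the *frontier*.

The motivation is as follows. Scale $\omega$ so that $\omega^Te=1$, and think of $s-T$ as the leave-one-out margin of a training point. Training raises this margin by an amount $h(T)$, which is proportional to the weight of the point in $\omega$. The first constraint in (3) fixes the signal in $\omega$, and $\mathbb Eh(T)^2/\delta$ measures its noise. The second constraint comes from optimizing the intercept: the two classes must carry the same total weight. When $c$ is small, the classes have similar leave-one-out margins. Equal totals then require the weight to be concentrated on a few points, which makes $\omega$ noisy.

**Proposition 1.**

1. *The set on which $q_*$ is finite is a half-line $[c_*,\infty)$, and*
$$c_*>\frac{\delta}{4s}\Big(\frac1{\pi_+}-\frac1{\pi_-}\Big).$$
2. *On this half-line, $V(c,q_*(c))=\delta(q_*(c)-1)$, and $q_*$ decreases strictly to $q_{\rm MD}$.*
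3. *For $c\ge c_*$,*
$$\frac{q_*(c)-1}{q_{\rm MD}-1}\ \ge\ \frac{\pi_-(1-m^{-1/2})^2}{\Phi\big(c-(\log m)/(4c)\big)}.$$

Part 1 gives a displacement that no sacrifice of direction can remove. Part 3 shows that, for large $m$, a direction comparable to the mean difference requires a displacement of order at least $\sqrt{\log m}$.

### 3.2 Frontier loss functions

Fix $c\ge c_*$ and $q=q_*(c)$. The posterior probability of the minority class is the logistic function

$$\eta(t)=\mathrm P(Y=1\mid T=t)=\frac1{1+me^{-2ct/q}}.$$

**Theorem 2.** *Problem (3) has a unique minimizer $h_c$. It is continuous, bounded, non-decreasing and 1-Lipschitz. There are constants $A>0$ and $B<A$, and a bounded, possibly empty interval $[t_1,t_2]$, such that*

$$h_c(t)=\big(A\eta(t)-B\big)_+\ \text{ outside }[t_1,t_2],\qquad h_c'(t)=1\ \text{ on }(t_1,t_2).$$

Put $\gamma=\delta-\mathbb Eh_c'(T)$, which is positive because $\delta>1$. The *frontier loss* $L_c$ is the convex function, unique up to an additive constant, whose subdifferential has the graph

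$$\big\{\big(s-t+h_c(t),\ -h_c(t)/\gamma\big):t\in\mathbb R\big\}. \tag{5}$$

Explicitly, away from $[t_1,t_2]$, the loss has slope $-\alpha/\gamma$ at the margin

$$s+\alpha-\frac q{2c}\log\frac{m(\alpha+B)}{A-B-\alpha},\qquad \max(0,-B)<\alpha<A-B .$$

The interval $[t_1,t_2]$ produces a corner, the feature responsible for data-piling. If $B>0$, the loss is constant for large margins, as in FLAME. Soft-thresholding is therefore the right operation, but it should be applied to the logistic weight $\eta$.

## 4 Theoretical Properties

Assumption 1 is in force throughout.

### 4.1 No loss passes the frontier

**Theorem 3.** *Let $\mathcal K$ be a compact subset of $\{(c,q)\in\mathbb R\times[1,\infty):q<q_*(|c|)\}$. Then*

$$\mathrm P\big(\text{some }(\omega,b)\in\mathcal M_n\text{ with }\omega^Te>0\text{ has }(c,q)\in\mathcal K\big)\to0 .$$

One event covers all losses. Hence non-convexity, cross-validation and adaptive choice of the FLAME parameter cannot escape the bound. In particular, a machine whose displacement $|c|$ stays below $c_*$ by a fixed amount must become asymptotically orthogonal to the Bayes direction.

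### 4.2 Which losses reach the frontier

**Theorem 4.** *Let $c\ge c_*$ and take $L=L_c$ in (1). With probability tending to one a minimizer exists, and the location and direction measures of every minimizer converge in probability to $(c,q_*(c))$.*

Theorems 3 and 4 show that $q_*$ is the exact trade-off curve over all losses, and that convex losses suffice to trace it. The next result concerns the machines in common use.

**Theorem 5.** *Let $L$ be a fixed real-valued convex loss that is bounded below, is affine on some half-line $(-\infty,u_0]$, and satisfies $L(0)>\inf L$. Then the location and direction measures of the minimizers of (1) converge in probability to a point $(c,q)$ with $c>0$ and $q>q_*(c)$.*

The hypothesis holds for soft-margin SVM, DWD and FLAME, for all fixed values of their parameters. Each is thus beaten by a frontier machine with the same boundary location and a strictly better direction.

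### 4.3 Choice of the parameter

The parameter $c$ indexes the frontier family. One natural choice minimizes the larger of the two class errors.

**Corollary 6.** *In probability,*

$$\min\Big\{\tfrac12,\ \inf_{\mathcal M_n}\max(\mathrm{Err}_+,\mathrm{Err}_-)\Big\}\ \longrightarrow\ \Phi\Big(-\sup_{c\ge c_*}\frac{(s-c)_+}{\sqrt{q_*(c)}}\Big).$$

*In particular, some loss keeps both errors bounded below $1/2$ if and only if $c_*<s$.*

By Proposition 1, the condition $c_*<s$ requires $\|2\mu\|^2>\lim(d/n_+-d/n_-)$. This is the threshold that Hall, Marron and Neeman (2005) found for SVM with $n$ fixed. In the present regime it is necessary for every loss.

## 5 Conclusion and Discussion

The trade-off observed within FLAME belongs to the whole class (1), and its cause is that one loss must determine both the direction and the intercept. Estimating them separately avoids it. Take $\omega=\bar x_+-\bar x_-$ and

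$$b=\tfrac12\big(\|\bar x_-\|^2-\|\bar x_+\|^2+d/n_+-d/n_-\big),$$

a centroid rule adjusted as in Chan and Hall (2009). It has $(c,q)\to(0,q_{\rm MD})$, which is strictly better in both coordinates than every point of the frontier. This supports the two-step procedures suggested at the end of Qiao and Zhang (2013).

Our results concern global minimizers, spherical Gaussian classes and $\delta>1$. They do not cover class-dependent losses or general covariances. The frontier losses depend on $s$, so they serve first of all as a benchmark.

## Appendix

We write $\mathbb E_\pm$ and $\mathrm P_\pm$ for conditioning on $Y=\pm1$, and $h$ for $h(T)$ inside expectations. For random variables, $\|\cdot\|$ is the $L^2$ norm. A function $h\in\mathcal H$ is *feasible* if it satisfies the constraints in (3), that is, if $\pi_\pm\mathbb E_\pm h=\delta/(2s)$.

**Lemma 7.** *Let $(c_k,q_k)\to(c,q)$ with $c\ge0$ and $q\geq1$, and let $T_k=Yc_k+\sqrt{q_k}Z$. Suppose that $h_k\in\mathcal H$, $\mathbb Eh_k(T_k)\to\delta/s$ and $\mathbb EYh_k(T_k)\to0$. If $\liminf\mathbb Eh_k(T_k)^2$ is finite, then some feasible $h$ at $(c,q)$ has $\mathbb Eh^2\le\liminf\mathbb Eh_k(T_k)^2$.*

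*Proof.* Pass to a subsequence realizing the lower limit. Since $h_k\ge h_k(t)-1$ on $[t-1,t]$, the $L^2$ bound makes the $h_k$ locally uniformly bounded. Helly's theorem, applied to $h_k(t)-t$, gives a pointwise subsequential limit $h\in\mathcal H$. The constraints pass to the limit by uniform integrability, and the inequality follows from Fatou's lemma. ∎

Thus (3) has a minimizer whenever it is finite, and $\mathcal F=\{(c,q):V(c,q)\le\delta(q-1)\}$ is closed.

### Proof to Proposition 1

Let $h$ be feasible at $(c,q)$. Then

$$\frac\delta{2s}\Big(\frac1{\pi_+}-\frac1{\pi_-}\Big)=\mathbb E\{h(\sqrt qZ+c)-h(\sqrt qZ-c)\}\le2c. \tag{6}$$

So $c>0$. Equality would make $h(t)-t$ constant, which is impossible for $h\ge0$.

Let $\vartheta=m^{-1/2}$ and $S=\{\eta>\vartheta(1-\eta)\}=\{T>q(\log m)/(4c)\}$, where $\eta$ is the posterior at $(c,q)$. Feasibility says that $\mathbb Eh\eta=\mathbb Eh(1-\eta)=\delta/(2s)$. Hence

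$$(1-\vartheta)\frac\delta{2s}\le\mathbb E\,h\eta\mathbb 1_S\le\|h\|\Big\{\pi_+\Phi\Big(\frac c{\sqrt q}-\frac{\sqrt q\log m}{4c}\Big)\Big\}^{1/2}. \tag{7}$$

Since $q\ge1$, this gives part 3. It also shows that $V$ grows exponentially in $q$, so $q$ is bounded on $\mathcal F$ when $c$ is bounded.

Next let $c'\ge c$, put $\kappa=c/c'$, and suppose that $\kappa^2q'\le q$. The function $t\mapsto\mathbb Eh(\kappa t+\sqrt{q-\kappa^2q'}\,Z)$ is feasible at $(c',q')$. By Jensen's inequality,

$$V(c',q')\le V(c,q). \tag{8}$$

A feasible function is not constant, so (8) is strict when $V(c,q)<\infty$ and $\kappa^2q'<q$.

Jensen's inequality within each class gives $V\ge\delta(q_{\rm MD}-1)$. For the converse, fix $q$ and take $h=a+(a'-a)\min(t_+/D,1)$ with $D=\delta/(2s\pi_+)$. As $c\to\infty$, the solution $(a,a')$ of the two constraints tends to $(\delta/(2s\pi_-),D)$. So $h\in\mathcal H$ for large $c$, and $\mathbb Eh^2\to\delta(q_{\rm MD}-1)$. Hence $q_*(c)\to q_{\rm MD}$.

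Part 1 now follows from (6), (7), (8) and the closedness of $\mathcal F$. For part 2, suppose that $V(c,q_*)<\delta(q_*-1)$. Then $q'=1+V(c,q_*)/\delta$ is smaller than $q_*$, and $(c,q')\in\mathcal F$ by (8), a contradiction. This proves the equality. Together with the strict form of (8), it shows that $q_*$ is strictly decreasing. ∎

### Proof to Theorem 2

A minimizer $h_c$ exists. It is almost everywhere unique by strict convexity. It is unique everywhere once it is shown to be continuous, because $h(t)-t$ is monotone. Choose $\kappa$ so that $h^\kappa(t)=(t-\kappa)_+$ has mean $\delta/s$.

*Step 1: $h_c\ne h^\kappa$.* Suppose otherwise. For large $x$, let $\varphi(t)=\min\{(t-x)_+,1\}$. The functions $(t-k)_+-a\varphi(t)$ belong to $\mathcal H$ for $k<x$ and $0\le a\le1$. We solve the two constraints at $(c,q')$ for $(k,q')$ as functions of $a$, near $(\kappa,q)$ and $a=0$. The linearized equations are

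$$-\dot k+\tfrac12\lambda_\pm\dot q'=\frac{\mathbb E_\pm\varphi}{\mathrm P_\pm(T>\kappa)},$$

where $\lambda_\pm$ is the hazard rate of $T$ at $\kappa$ under $\mathrm P_\pm$. The normal hazard rate is strictly increasing, so $\lambda_->\lambda_+$ and the implicit function theorem applies.

As $x\to\infty$ we have $\mathbb E_+\varphi/\mathbb E_-\varphi\to\infty$, so $\dot q'<0$ for large $x$. Moreover $|\dot k|+|\dot q'|\le C\,\mathbb E\varphi$, with $C$ independent of $x$. The derivative of $\mathbb Eh^2-\delta(q'-1)$ at $a=0$ is therefore at most $\{C'-2(x-\kappa)\}\mathbb E\varphi$, which is negative for large $x$. A small $a>0$ then gives $(c,q')\in\mathcal F$ with $q'<q_*(c)$, a contradiction.

*Step 2: multipliers.* The difference $h_c-h^\kappa$ has mean zero. It is nonnegative up to $\kappa$ and non-increasing afterwards, so it changes sign once, from $+$ to $-$. Since $\mathbb E(Y\mid T)$ is strictly increasing, $\mathbb EYh^\kappa>\mathbb EYh_c=0$. Positive constants have $\mathbb EYh<0$.

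Varying the constant and $\kappa$ shows that $(\delta/s,0)$ is an interior point of the convex set $\{(\mathbb Eh,\mathbb EYh):h\in\mathcal H\cap L^2\}$. Lagrange multipliers therefore exist. That is, $h_c$ is the $L^2$ projection onto $\mathcal H$ of a function $f=A\eta-B$.

If $A\le0$, then $f_+\in\mathcal H$, and the projection is the non-increasing function $f_+$, which is not feasible. Thus $A>0$. Also $B<A$, since $h_c\ne0$.

*Step 3: the projection.* If $f_+$ is 1-Lipschitz, then $h_c=f_+$. Otherwise, since $f'$ is unimodal, the set $\{f_+'>1\}$ is a bounded interval $(t_a,t_b)$. The function $D(t)=f_+(t)-t$ decreases strictly before $t_a$, increases on $(t_a,t_b)$, and decreases strictly after $t_b$.

For $k\in[D(t_a),D(t_b)]$, let $t_1\le t_a$ and $t_2\ge t_b$ solve $D=k$. Let $h=t+k$ on $[t_1,t_2]$ and $h=f_+$ elsewhere. Then $h\in\mathcal H$, and $h-f$ changes sign at most once on $[t_1,t_2]$, from $+$ to $-$. The quantity $\mathbb E(h-f)\mathbb 1_{[t_1,t_2]}$ is negative at $k=D(t_a)$ and positive at $k=D(t_b)$. Choose $k$ to make it zero.

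Let $g\in\mathcal H\cap L^2$. On $[t_1,t_2]$ the function $g-h$ is non-increasing, so $\mathbb E(h-f)(g-h)\mathbb 1_{[t_1,t_2]}\ge0$. Outside this interval, $h-f\ge0$, and it is nonzero only where $h=0$. Hence $\mathbb E(h-f)(g-h)\ge0$, and $h$ is the projection. ∎

### Proof to Theorems 4 and 5

In both theorems $L$ is convex with linear asymptotes at $\pm\infty$. For $L_c$, this holds because $h_c$ approaches its limits exponentially fast. Thus $L(u)=\max_{\alpha\in D}\{-\alpha u-\phi(\alpha)\}$, where $D\subset[0,\infty)$ is a compact interval and $\phi$ is continuous and convex. The reduction below is the usual one for convex losses.

Let $\theta=(\rho,b,r)$ with $r\ge0$. Let $G_n(\theta)$ be $(\rho^2+r^2)/2$ plus the minimum of the empirical loss over $\omega^Te=\rho$ and $\|\omega-\rho e\|\le r$. The function $G_n$ is convex, and minimizing it is equivalent to minimizing $J$.

Let $\xi,g$ be standard normal, with $Y,\xi,g$ independent, and put $X_\theta=\rho(s+\xi)+Yb+rg$. For $D$-valued random variables $\alpha$, define

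$$\Lambda(\theta,\alpha)=\frac{\rho^2+r^2}2-\mathbb E\{\alpha X_\theta+\phi(\alpha)\}-\sqrt\delta\,r\|\alpha\|,$$

$$G(\theta)=\max_\alpha\Lambda(\theta,\alpha)=\frac{\rho^2+r^2}2+\min_{\|H\|\le\sqrt\delta r}\mathbb EL(X_\theta+H).$$

We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Consider a min-max over compact convex sets of $\alpha^T\mathbf Zw$ plus a continuous convex-concave function, where $\mathbf Z$ is a standard Gaussian matrix. Replace $\alpha^T\mathbf Zw$ by $\|w\|\mathbf g^T\alpha+\|\alpha\|\mathbf g'^Tw$, with independent standard Gaussian vectors $\mathbf g,\mathbf g'$. If the new value converges in probability to a constant, then so does the original value, with the same limit.

Here $w=\omega-\rho e$. After the direction of $w$ is optimized, the new value of the empirical loss is

$$\min_{r'\le r}\ \min_{\|\mathbf H\|\le r'\|\mathbf g'\|}\ \frac1n\sum_iL\big(\rho(s+z_i^Te)+y_ib+r'g_i+H_i\big).$$

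With probability tending to one $\|\mathbf g'\|>\|\mathbf g\|$, and then $r'=r$ is optimal. The value is a Lipschitz function of the radius $r\|\mathbf g'\|/\sqrt n$, and of the empirical law of $\rho(s+z_i^Te)+y_ib+rg_i$ in quadratic Wasserstein distance. Hence $G_n(\theta)\to G(\theta)$ in probability. By convexity, if $G$ has a unique minimizer, with $r>0$, then the minimizers of $G_n$ exist with probability tending to one and converge to it.

Define $H_\gamma(x)=\operatorname{prox}_{\gamma L}(x)-x$. It is nonnegative, non-increasing and 1-Lipschitz. A pair $(\theta,\alpha)$ with $r>0$ and $\alpha\neq0$ is a saddle point of $\Lambda$ exactly when, for $\gamma=\sqrt\delta r/\|\alpha\|$,

$$\gamma\alpha=H_\gamma(X_\theta),\qquad\mathbb EY\alpha=0,\qquad\rho=\mathbb E\alpha(s+\xi),\qquad r=\mathbb E\alpha g+\sqrt\delta\|\alpha\|.$$

Writing $H=H_\gamma(X_\theta)$ and using Gaussian integration by parts, these conditions become

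$$\mathbb EYH=0,\qquad s\,\mathbb EH=\delta\rho,\qquad\mathbb EH^2=\delta r^2,\qquad\gamma=\delta+\mathbb EH_\gamma'(X_\theta). \tag{9}$$

Such a $\theta$ is the only minimizer of $G$. Indeed, another minimizer $\theta'$ forms a saddle point with the same $\alpha$, so $\rho'=\rho$ and $r'=r$. If $b'\ne b$, then $H_\gamma$ is both periodic and monotone. It is then constant, contrary to $\mathbb EYH=0$.

For Theorem 4, definition (5) gives $H_\gamma(s-t)=h_c(t)$. By Proposition 1(2), equations (9) hold at $\theta=(1,-c,\sqrt{q_*(c)-1})$. This proves the theorem.

For Theorem 5, the function $G$ is coercive, so the minimax theorem provides a saddle point. If $\alpha=0$, then $\rho=r=0$ and $\mathbb EL(Yb)=\inf L$, which contradicts $L(0)>\inf L$. Thus $\alpha\ne0$. It follows that $r\ge(\sqrt\delta-1)\|\alpha\|>0$, so (9) holds and $\rho>0$.

Put $c=-b/\rho$, $q=1+r^2/\rho^2$ and $h(t)=H_\gamma(\rho(s-t))/\rho$. By (9), $h$ satisfies the constraints in (3) and $\mathbb Eh^2=\delta(q-1)$. Since $h$ is non-decreasing, $\mathbb EYh=0$ forces $c>0$. Hence $q\ge q_*(c)$, and equality would imply $h=h_c$. But $h$ is constant for large $t$, because $L$ is affine on a left half-line, while $h_c$ is strictly increasing for large $t$. ∎

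### A reduced problem

Fix $\mathcal K$ as in Theorem 3, and let $\mathcal K'=\{(q^{-1/2},-cq^{-1/2}):(c,q)\in\mathcal K\}$. Let $\Theta=[-2,2]\times[-b_1,b_1]\times[0,2]$, where $b_1$ exceeds by one the largest $|b|$ occurring in $\mathcal K'$. Unless stated otherwise, constants $C$ depend only on $\mathcal K,\delta,s,\pi_+$.

Take $N$ labels whose class proportions tend to $\pi_\pm$. Take independent standard Gaussian $\xi_i,\xi_i'\in\mathbb R$ and $\tilde z_i\in\mathbb R^p$, where $p/N\to\delta'$. For $\theta=(\rho,b,r)\in\Theta$, $\sigma\in[0,1]$ and a unit vector $W\in\mathbb R^p$, put

$$v_i(W)=\rho(s+\xi_i)+\sigma\xi_i'+y_ib+r\tilde z_i^TW,$$

$$U_N(\theta,\sigma,L)=\frac{\rho^2+r^2}2+\min_W\frac1N\sum_iL(v_i(W)),\qquad\bar U_N=\mathbb EU_N .$$

Let $\mathcal L_{K,M}$ consist of the locally Lipschitz losses with $|L(0)|\le K$ and $|L'(x)|\le K(1+|x|)$, such that $L'=0$ on $(M,\infty)$ and $L'(x)=-K(1+|x|)$ on $(-\infty,-M)$. This class is compact in the metric $\sup|L_1-L_2|$. The derivative bound implies

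$$\frac1N\sum_i|L(v_i)-L(v_i')|\le\frac KN\big(\sqrt N+\|v\|+\|v'\|\big)\|v-v'\|. \tag{10}$$

**Lemma 8.** *There is $\varepsilon>0$, depending only on $\mathcal K,\delta,s,\pi_+$, with the following property. For all $K,M$ and all $\delta'\in[\delta,\delta+\varepsilon]$, if $N$ is large enough, then*

$$\bar U_N(\theta_0,\sigma,L)\ge\min_{\theta\in\Theta}\bar U_N(\theta,\sigma,L)+\varepsilon$$

*whenever $L\in\mathcal L_{K,M}$, $(\rho_0,b_0)\in\mathcal K'$ and $\rho_0^2+r_0^2+\sigma^2=1$.*

It matters that $\varepsilon$ does not depend on $K$ or $M$. We first deduce Theorem 3 and then prove the lemma.

### Proof to Theorem 3

Take $\varepsilon\le1$ from Lemma 8, and put $\tau=\varepsilon/100$. Let $\mathbf X$ have rows $y_ix_i^T$. Since $\delta>1$, with probability tending to one:

- the singular values of $\mathbf X$ lie in $[\sqrt{n/C_0},\sqrt{C_0n}]$;
- the matrix with rows $z_i^T$ has norm at most $C\sqrt n$;
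- $\sum_i(z_i^Te)^4\le4n$.

We work on this event. Write $u_i(\omega,b)=y_i(x_i^T\omega+b)$. Suppose that $(\hat\omega,\hat b)$ minimizes $J$ for some loss $L$ and has $(c,q)\in\mathcal K$. Denote its margins by $\hat u_i$. Replacing $L$ by $t^2L(\cdot/t)$ plus a constant, we may assume that $\|\hat\omega\|=1$ and $\min J=0$.

*Step 1: regularizing the loss.* Let $K_1=C_0(1+1/\tau)/2$ and

$$L_1(x)=\inf_{x'}\{L(x')+K_1(x-x')^2\}.$$

This function is non-increasing, and $L_1\le L$. Every $\zeta\in\mathbb R^n$ equals $\mathbf X\Delta$ for some $\Delta$ with $\|\Delta\|^2\le C_0\|\zeta\|^2/n$. Use $J(\omega+\Delta,b)\ge0$ and minimize over $\zeta$. This gives

$$\frac1n\sum_iL_1(u_i(\omega,b))+\frac{1+\tau}2\|\omega\|^2\ge0\quad\text{for all }(\omega,b). \tag{11}$$

Taking all margins equal to $x$ in (11) gives $L_1(x)\ge-C_0x^2$. Averaging the inequalities $L_1(x)\le L(\hat u_i)+K_1(x-\hat u_i)^2$ gives $L_1(x)\le CK_1(1+x^2)$. Since $K_1x^2-L_1(x)$ is convex, it follows that $|L_1(0)|\le K$ and $|L_1'(x)|\le K(1+|x|)$, with the non-random constant $K=CK_1$.

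*Step 2: freezing the extreme margins.* Let $\nu>0$ be small. Since $\|\hat u\|^2\le Cn$, there is a non-random $M=M(\nu)$ with the following property. All indices with $|\hat u_i|>M$ lie in a set $I$ containing exactly $\lfloor\nu n_\pm\rfloor$ members of each class. Let $L_2\in\mathcal L_{K,M}$ agree with $L_1$ on $[-M,M]$. Then $L_2\ge L_1$.

Let $E_I$ be the span of the projections of the $z_i$, $i\in I$, onto $e^\perp$. Write

$$\hat\omega=\hat\rho e+\sigma a+\hat r\hat W,$$

with unit vectors $a\in E_I$ and $\hat W\perp e,E_I$. The rows outside $I$ define a reduced problem with $N=n-|I|$, $p=d-1-|I|$, $\xi_i=z_i^Te$ and $\xi_i'=z_i^Ta$. Here $\delta'=(\delta-\nu)/(1-\nu)$, which lies in $[\delta,\delta+\varepsilon]$ for small $\nu$. Abbreviate $U(\theta)=U_N(\theta,\sigma,L_2)$, $\hat\theta=(\hat\rho,\hat b,\hat r)$ and $S=n^{-1}\sum_{i\in I}L_1(\hat u_i)$.

From $J(\hat\omega,\hat b)=0$ we get

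$$0\ge S+\tfrac Nn\,U(\hat\theta)+\sigma^2/2.$$

Now apply (11) to $\omega=\rho e+\sigma a+rW$, where $\theta\in\Theta$ and $W\perp e,E_I$. The margins in $I$ do not depend on $W$. By the fourth moment bound, they differ from the $\hat u_i$ by a vector of norm at most $C\nu^{1/4}\sqrt n$. By (10),

$$0\le S+\tfrac Nn\,U(\theta)+\sigma^2/2+CK\nu^{1/4}+4\nu+5\tau.$$

For small $\nu$ we conclude that

$$U(\hat\theta)\le\min_\Theta U+\varepsilon/4. \tag{12}$$

*Step 3: uniform concentration.* Fix $I$ and condition on $(z_i)_{i\in I}$. Then fix $a,\theta,\sigma$ and a loss in $\mathcal L_{K,M}$. The reduced data now form a standard Gaussian matrix.

On the set where this matrix has operator norm at most $C\sqrt n$, inequality (10) shows that $U_N$ is $CK/\sqrt n$-Lipschitz in the Frobenius norm. The complement of that set has exponentially small probability. Apply Gaussian concentration to a Lipschitz extension. For large $n$, the probability that the norm bound holds and $|U_N-\bar U_N|>\varepsilon/8$ is at most $2\exp\{-n\varepsilon^2/(CK^2)\}$. The exponent does not depend on $\nu$ or $M$.

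There are at most $(3/\nu)^{\nu n}$ sets $I$. By (10), a net of $(CK/\varepsilon)^{\nu n}$ points suffices for $a$. Nets of size independent of $n$ suffice for $\theta$, $\sigma$ and the loss. Choose $\nu$ small enough for the union bound to tend to zero. Then, with probability tending to one, $|U_N-\bar U_N|\le\varepsilon/4$ for all these choices simultaneously.

Together with (12), this gives $\bar U_N(\hat\theta,\sigma,L_2)\le\min_\Theta\bar U_N(\cdot,\sigma,L_2)+3\varepsilon/4$, contrary to Lemma 8. ∎

### Facts from spin glass theory

The proof of Lemma 8 uses three known results. For a random probability measure on the unit sphere, let $W^1,W^2,\dots$ be independent samples from it, and let $R_{ll'}=(W^l)^TW^{l'}$ be their overlaps.

**(F1) Perturbation.** Add to the exponent of a Gibbs measure the term $N^{3/8}\sum_{k\ge1}2^{-k}\kappa_k\langle\mathbf G_k,W^{\otimes k}\rangle$. Here the $\mathbf G_k$ are independent standard Gaussian tensors and $\kappa_k\in[1,2]$. Suppose that the log partition function has mean absolute deviation $O(\sqrt N)$, uniformly in $(\kappa_k)$. Then the $\kappa_k$ can be chosen, depending on $N$, so that every limit of the overlap array satisfies the Ghirlanda–Guerra identities. See Panchenko (2013, Theorem 3.2), and Chen (2013, Section 3) for the sphere.

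**(F2) Structure.** Such a limit array is nonnegative and ultrametric. If its off-diagonal entries are rounded down to a finite grid, they have the law of the overlaps of a Ruelle cascade. See Panchenko (2013, Section 2.4) and Chen (2013, Section 3).

**(F3) Tilting a cascade.** Let a cascade have overlap values $\zeta_0<\dots<\zeta_k$, and put $\zeta_{k+1}=1$. For $1\le l\le k+1$, put $m_l=\mathrm P(R_{12}\le\zeta_{l-1})$ and $\Delta_l=r^2(\zeta_l-\zeta_{l-1})$. Attach to the samples centered Gaussian fields $w^{(l)}$ with covariance $r^2R_{ll'}$, where $R_{ll}=1$. Set $v=a+w$, and reweight the cascade by $e^{\Psi(v)}$ for a bounded smooth function $\Psi$. Define

$$\psi_{k+1}=\Psi,\qquad\psi_{l-1}(x)=m_l^{-1}\log\mathbb E\exp\{m_l\psi_l(x+\sqrt{\Delta_l}Z)\}.$$

Consider the Markov chain that starts at $X_0=a+r\sqrt{\zeta_0}Z$, and in which $X_l$ has the law $N(X_{l-1},\Delta_l)$ reweighted by $e^{m_l\psi_l}$.

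After reweighting, $R_{12}$ keeps its law and is independent of $a$. Given $R_{12}=\zeta_l$, the variables $v^{(1)},v^{(2)}$ are the endpoints of two copies of this chain, which agree up to time $l$ and then continue independently. See Panchenko and Talagrand (2007, Theorems 6 and 7); the last step, with $m_{k+1}=1$, is an ordinary change of density.

### Proof to Lemma 8

Suppose that the assertion fails for arbitrarily small $\varepsilon$, and fix such an $\varepsilon$. By compactness and (10), there are fixed $L,\sigma,\theta_0,\delta'$ such that, along a subsequence,

$$\bar U_N(\theta_0)\le\min_\Theta\bar U_N+2\varepsilon. \tag{13}$$

By (10), changing $o(N)$ labels changes $\bar U_N$ by $o(1)$. We may therefore take the labels to be independent copies of $Y$. We may also assume that $b_0\le0$, because $-Y|b_0|$ is stochastically larger than $Y|b_0|$ and $L$ is non-increasing.

*Step 1: positive temperature.* The function $f(x)=L(x)-L(\max(x,-M'))$ is nonnegative and non-increasing. Choose $M'$ so that $\mathbb Ef(v_1(W))\le\varepsilon$ for all $\theta\in\Theta$ and all fixed $W$. Choose a smooth non-increasing $\tilde L$, constant near $\pm\infty$, within $\varepsilon$ of $L-f$. For $\beta>0$, put $\Psi=-\beta\tilde L$ and

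$$P_N^0(\theta)=\frac{\rho^2+r^2}2-\frac1{\beta N}\mathbb E\log\int e^{\sum_i\Psi(v_i(W))}\,dW,$$

where $dW$ is the uniform probability measure. Write $\langle\cdot\rangle$ for the Gibbs average, and $\langle\cdot\rangle'$ for the same average without row 1. We claim that, for large $\beta$ and all large $N$,

$$|P_N^0-\bar U_N|\le2\varepsilon\quad\text{on }\Theta. \tag{14}$$

For the upper bound, restrict the integral to a cap of radius $1/\beta$ around a minimizer. The cap has measure at least $(3\beta)^{-p}$. This gives $P_N^0\le\bar U_N+\varepsilon+O(\beta^{-1}\log\beta)$, with a constant depending on $\tilde L$.

For the lower bound, nonnegativity of relative entropy gives

$$P_N^0\ge\frac{\rho^2+r^2}2+\mathbb E\langle\tilde L(v_1)\rangle\ge\bar U_N-\varepsilon-\mathbb E\langle f(v_1)\rangle.$$

Since $f$ is non-increasing and $\Psi$ is non-decreasing, Chebyshev's association inequality gives $\langle f(v_1)\rangle\le\langle f(v_1)\rangle'$. The expectation of the latter is at most $\varepsilon$. This proves (14).

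*Step 2: stationarity.* Put $\lambda=1+\sqrt\varepsilon$, and minimize over $\Theta$ the function

$$P_N=P_N^0+\frac{\sqrt\varepsilon}2r^2-\frac{\delta'}\beta\log r+\varepsilon^{1/4}\{(\rho-\rho_0)^2+(b-b_0)^2\}.$$

Compare a minimizer with the point $(\rho_0,b_0,r_0+1/\beta)$. By (13) and (14), for large $\beta$,

$$\frac{\sqrt\varepsilon}2r^2+\varepsilon^{1/4}\{(\rho-\rho_0)^2+(b-b_0)^2\}\le\frac{\sqrt\varepsilon}2r_0^2+8\varepsilon. \tag{15}$$

Fix such a $\beta$. The logarithm keeps $r$ away from zero. Along a subsequence, the minimizers therefore converge to an interior point $\theta=(\rho,b,r)$ satisfying (15). In particular $\rho\ge1/C$.

Now add the perturbation (F1), with the $\kappa_k$ chosen for the measure $\langle\cdot\rangle'$ at this $\theta$. Its hypothesis follows from the Efron–Stein inequality over the rows, since $\Psi$ is bounded, and from Gaussian concentration for the tensors. From now on, all averages include the perturbation.

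The perturbation changes $P_N$ by $o(1)$ uniformly. Near $\theta$, the Hessian of $P_N$ is bounded above uniformly in $N$, because each $v_i$ is linear in $\theta$ and $\Psi''$ is bounded. Since $\theta$ minimizes $P_N$ up to $o(1)$, it follows that $\nabla P_N(\theta)\to0$.

For row 1, drop the index and write $v=a+w$, where $a=\rho(s+\xi)+\sigma\xi'+Yb$ and $w=r\tilde z_1^TW$. Up to $o(1)$, the three derivatives give

$$\begin{aligned}
\mathbb E\langle Y\Psi'(v)\rangle&=2\beta\varepsilon^{1/4}(b-b_0),\\
\mathbb E\langle(s+\xi)\Psi'(v)\rangle&=\beta\rho+2\beta\varepsilon^{1/4}(\rho-\rho_0),\\
\mathbb E\langle\Psi'(v)w\rangle+\delta'&=\beta\lambda r^2.
\end{aligned}\tag{16}$$

*Step 3: integration by parts on the sphere.* Let $\varphi$ be smooth. For fixed $W^2$, the tangent field $\varphi(R_{12})(W^2-R_{12}W^1)$ has divergence

$$\varphi'(R_{12})(1-R_{12}^2)-(p-1)R_{12}\varphi(R_{12})$$

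in $W^1$. Integrate by parts against the Gibbs density, divide by $N$, and use the symmetry of the rows.

The perturbation contributes $o(1)$. Indeed, the expected injective norm of $\mathbf G_k$ is at most $k\sqrt p$, so the expected supremum of the gradient of the perturbation is $O(N^{7/8})$. We obtain

$$\mathbb E\Big\langle\varphi(R_{12})\big\{\Psi'(v^{(1)})(w^{(2)}-R_{12}w^{(1)})-\delta'R_{12}\big\}\Big\rangle\to0. \tag{17}$$

*Step 4: passing to a cascade.* Along a subsequence, the overlap array under $\mathbb E\langle\cdot\rangle'$ converges in law to an array $R$. Let $\zeta_0\ge0$ be the smallest point in the support of $R_{12}$. Round the off-diagonal entries down to the grid $\zeta_0+\{0,1/j,2/j,\dots\}$. Let $\mathbb E_j$ denote expectation for the resulting cascade (F2), reweighted as in (F3). We claim that, with errors tending to zero as $j\to\infty$:

- equations (16), and equation (17) with $\varphi=1$, hold under $\mathbb E_j$;
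- the expression in braces in (17) has mean zero under $\mathbb E_j(\cdot\mid R_{12}=\zeta_0)$.

To see this, let $O$ be any of the integrands concerned, and let $\varphi\ge0$ be bounded. Then

$$\mathbb E\langle\varphi(R_{12})O\rangle=\mathbb E\,\frac{\langle\varphi(R_{12})\,O\,e^{\Psi(v^{(1)})+\Psi(v^{(2)})}\rangle'}{(\langle e^{\Psi(v)}\rangle')^2}.$$

Replace $\langle e^{\Psi(v)}\rangle'$ by its empirical average over $\ell$ further samples. Since $\Psi$ is bounded, the error is at most $C_\Psi\ell^{-1/2}\mathbb E\langle\varphi(R_{12})\rangle'$, where $C_\Psi$ does not depend on $N$, $\ell$ or $\varphi$. Integrating out row 1 leaves $\mathbb E\langle\varphi(R_{12})\Gamma_\ell(R)\rangle'$. Here $\Gamma_\ell$ is a continuous function of the overlaps of $\ell+2$ samples.

The same representation, with the same $\Gamma_\ell$ and $C_\Psi$, holds for the cascade. By uniform continuity, rounding changes $\Gamma_\ell$ by an amount $o_j(1)$ that is uniform in $R$. Taking $\varphi=1$ and letting $N$, $j$ and $\ell$ tend to infinity, in this order, proves the first claim.

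For the second claim, let $O$ be the expression in braces. By (17),

$$|\mathbb E\varphi(R_{12})\Gamma_\ell(R)|\le C_\Psi\ell^{-1/2}\,\mathbb E\varphi(R_{12})$$

for all smooth $\varphi\ge0$. By dominated convergence this also holds for $\varphi=\mathbb 1\{R_{12}<\zeta_0+1/j\}$. That event has positive probability, and it is exactly the event that the rounded overlap equals $\zeta_0$. Dividing by its probability gives

$$|\mathbb E_j(O\mid R_{12}=\zeta_0)|\le2C_\Psi\ell^{-1/2}+o_j(1).$$

Let $j\to\infty$ and then $\ell\to\infty$.

*Step 5: the identities at the smallest overlap.* Use the notation of (F3). Put

$$\psi=\psi_0,\qquad\chi=\sum_lm_l\Delta_l=r^2(1-\mathbb E_jR_{12}),\qquad H=\chi\psi'.$$

Differentiating the recursion shows that $\psi_l'(X_l)$ is a martingale. Gaussian integration by parts shows that the increment $X_l-X_{l-1}$ has conditional mean $m_l\Delta_l\psi_{l-1}'(X_{l-1})$. Hence

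$$\mathbb E_j\{\Psi'(v)\mid X_0=x\}=\psi'(x),\qquad\mathbb E_j(v\mid X_0=x)=x+H(x). \tag{18}$$

The first identity gives $H\ge0$. Each transition law of the chain is an exponential family in its starting point, and so is stochastically increasing in that point. The second identity therefore shows that $x+H(x)$ is non-decreasing. No convexity of the loss is needed for this.

Below, $\approx$ means equality up to $o_j(1)$, and $H,\psi$ and their derivatives are evaluated at $X_0$. By (18), $\mathbb E_j(w\mid a)=\mathbb E(H\mid a)$. Differentiate this identity in $a$. The derivative of a reweighted average is a covariance, so

$$\mathbb E_j\Psi'(v^{(1)})(w^{(1)}-w^{(2)})=\mathbb EH'.$$

By (F3), $R_{12}$ is independent of $(v^{(1)},w^{(1)})$. Thus (16) and (17), with $\varphi=1$, give

$$\mathbb E_j\Psi'(v^{(1)})w^{(1)}\approx\beta\lambda r^2-\delta',\qquad\mathbb E_j\Psi'(v^{(1)})w^{(2)}\approx\beta\lambda r^2\,\mathbb E_jR_{12}.$$

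Subtracting these two relations yields

$$\beta\lambda\chi-\mathbb EH'\approx\delta'. \tag{19}$$

Given $R_{12}=\zeta_0$, the two chains are independent after time 0. The second claim of Step 4, together with (16) and (18), gives

$$\beta\lambda r^2\zeta_0\approx\mathbb E\,\psi'\,(r\sqrt{\zeta_0}Z+H)=r^2\zeta_0\,\mathbb E\psi''+\mathbb E\psi'H.$$

Multiply by $\chi\le4$ and use (19):

$$\mathbb EH^2\approx\delta'r^2\zeta_0. \tag{20}$$

The variable $X_0$ has the law of $\rho s+Yb+\sqrt Q\,Z$, where $Q=\rho^2+\sigma^2+r^2\zeta_0$. By Gaussian integration by parts and (20),

$$\mathbb EH'\le\|H\|/\sqrt Q\le\sqrt{\delta'}+o_j(1).$$

So (19) gives $\beta\chi\le C$ for large $j$. This bound does not depend on the loss or on $\beta$.

Multiply the first two equations of (16) by $\chi$. Use (18), (19) and $\mathbb E\xi H=\rho\,\mathbb EH'$. For large $j$ we obtain

$$|\mathbb EYH|+|s\,\mathbb EH-\delta\rho|\le C\varepsilon^{1/4},\qquad\mathbb EH^2\le\delta(Q-\rho^2)+C\varepsilon. \tag{21}$$

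*Step 6: conclusion.* Put $h(t)=H(\rho(s-t))/\rho$, $c=-b/\rho$ and $q=Q/\rho^2$. Then $h\in\mathcal H$. By (21), $h$ satisfies the constraints in (3) up to $C\varepsilon^{1/4}$, and $\mathbb Eh^2\le\delta(q-1)+C\varepsilon$. By (15),

$$\big|c-|b_0|/\rho_0\big|\le C\varepsilon^{1/8},\qquad1\le q\le\rho_0^{-2}+C\varepsilon^{1/8}.$$

Let $\varepsilon\to0$ along a sequence for which $q$ converges and the original points of $\mathcal K$ converge to some $(\bar c,\bar q)\in\mathcal K$. Lemma 7 gives $V(|\bar c|,q)\le\delta(q-1)$ for some $q\le\bar q$. Thus $q_*(|\bar c|)\le\bar q$, contrary to the choice of $\mathcal K$. ∎

### Proof to Corollary 6

Let $t_*$ be the supremum in the statement, and let $t>t_*$. By (2), a machine with both errors at most $\Phi(-t)$ has $\omega^Te>0$, and its pair $(c,q)$ lies in $\{q\ge1,\ s-|c|\ge t\sqrt q\}$. This set is compact and lies in $\{q<q_*(|c|)\}$, so Theorem 3 gives the lower bound. Theorem 4 and (2) give the upper bound. ∎
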